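# WHAT DOES THE INNER RADIUS MINIMIZE? THE DRIFT OF SHARPNESS-AWARE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-aware bilevel optimization (SABO) replaces the inner loss by its maximum over a ball and penalizes the resulting optimality gap. The radius of this ball has been observed to move the outer variable toward flatter inner problems, even when the bilevel objective does not involve the inner curvature. We determine what drives such motion and what it minimizes.

The gap has a kink along the inner solutions, and gradient steps chatter across it. With step size $\alpha$ and penalty $\gamma$, the chatter produces a drift of strength $\alpha\gamma^2$ relative to the outer gradient. If the worst-case perturbation is attained at two points, the drift decreases the harmonic mean of the two slopes of the kink, and it can stall where their ratio is rational. With three points it need not minimize anything: an arbitrary smooth flow can occur, even when all inner problems are rotated copies of one strongly convex function.

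## 1 INTRODUCTION

Gradient methods that oscillate across a valley of minimizers also move slowly along it. In the best understood cases they move toward flatter minima. This is known for normalized gradient descent (Arora et al., 2022) and for sharpness-aware minimization (Foret et al., 2021; Bartlett et al., 2023; Wen et al., 2023). Anonymous (2027), which we call the source paper, introduces SABO and reports a similar effect between the two levels of a bilevel problem. In its synthetic instance the inner curvature $s(x)$ is absent from the bilevel objective. Nevertheless, the inner radius $\eta$ alone carries the outer variable away from a local minimum, toward small $s$.

The source paper attributes this to a steady offset between the inner iterate and the inner solution. For its parameters, however, the penalty is exact and the steady offset is zero (Section 5). The abandoned point remains a local minimizer of the penalized objective. So *what does the inner radius minimize?* Answering this requires the second-order behavior of subgradient descent along a kink. Existing nonsmooth analyses bound that term as an error (Davis et al., 2021; Bianchi et al., 2024). We compute it.

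**Contributions.**

I. We derive the small-step limit of SABO with exact ball maximization (Theorem 3.1). It is the flow of the bilevel objective if $\alpha\ll\gamma^{-2}$. A drift competes with that flow if $\alpha\asymp\gamma^{-2}$, and only the drift remains if $\gamma^{-2}\ll\alpha\ll\gamma^{-1}$.

II. For two worst-case perturbations, we give the drift in closed form up to a resonance term, for which we prove a sharp bound (Theorem 3.2 and Proposition 3.3). For quadratic inner losses this yields an explicit hidden objective (Corollary 3.4).

III. For three worst-case perturbations, we realize arbitrary vector fields as drifts while every rotation-invariant measure of inner sharpness stays constant (Theorem 4.1). The iterates can then diverge on a problem with a unique solution (Corollary 4.2).

Appendix A discusses earlier work and credits the ideas we borrow.

## 2 EXACT SHARPNESS-AWARE BILEVEL OPTIMIZATION

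Write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and fix radii $\rho\ge0$ and $\eta>0$.

**Assumption 2.1.** *The outer loss $f$ is $C^1$. The inner loss $g$ is smooth, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.*

Define
$$F(z)=\max_{\|\epsilon\|\le\rho,\ \|\nu\|\le\eta}f(x+\epsilon,y+\nu),\qquad G(z)=\max_{\|\nu\|\le\eta}g(x,y+\nu).$$
Let $y^*(x)$ and $g^*(x)$ be the minimizer and the minimum of $G(x,\cdot)$. The bilevel problem is to minimize $F$ on the graph $\mathcal M$ of $y^*$. SABO minimizes $F+\gamma p$, where
$$p(z)=G(z)-g^*(x)\ \ge\ \tfrac\mu2\operatorname{dist}(z,\mathcal M)^2.\tag{1}$$

We study the subgradient method for this objective, which we call *exact SABO*:
$$z_{k+1}=z_k-\alpha\phi_k-\alpha\gamma\big[\nabla g(x_k,y_k+\nu_k)-(\nabla g^*(x_k),0)\big].\tag{2}$$
Here $\phi_k\in\partial F(z_k)$, and $\nu_k$ is any maximizer in the definition of $G(z_k)$. The synthetic experiments of the source paper also maximize over the inner ball exactly. Its Algorithm 1 uses one-step approximations, which our results do not cover.

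### 2.1 The Kink of the Penalty

The *contact points* at $x$ are the maximizers $\nu$ in the definition of $G(x,y^*(x))$. The following condition, a form of partial smoothness (Lewis, 2002), says that the kink they create varies smoothly.

**Assumption 2.2 (Regular Kink).** *The maps $y^*$ and $g^*$ are smooth. There are a smooth manifold $\Sigma\supset\mathcal M$, a compact metric space $I$, and smooth functions $p_i$, $i\in I$, defined near $\mathcal M$. These functions and their derivatives are jointly continuous in $(i,z)$, and:*

I. *$p=\max_ip_i$, and the bracket in (2) is $\nabla p_i(z_k)$ for some $i$ with $p_i(z_k)=p(z_k)$;*

II. *all the $p_i$ agree on $\Sigma$;*

III. *for each $m\in\mathcal M$, the convex hull of the slopes $a_i(m):=\nabla p_i(m)$ is a neighborhood of $0$ in $K_m:=(T_m\Sigma)^\perp$.*

**Lemma 2.3.** *Under Assumption 2.1, Assumption 2.2 holds in each of the following cases.*

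I. *$g(x,y)=\frac12s(x)\|y-\kappa x\|^2$, as in the source paper.*

II. *For a fixed $r\ge1$ and every $x$, there are $r+1$ contact points. They are nondegenerate maxima on the sphere and form an $r$-simplex with $0$ in its relative interior. In this case $I=\{0,\dots,r\}$.*

The proof is in Appendix B.1. Case II holds with $r=1$ whenever $d_2=1$. It also holds with $r=1$ whenever $g(x,\cdot)$ is quadratic with a simple top eigenvalue.

### 2.2 Chatter Laws and Limit Paths

Put $h=\alpha\gamma$. In units of $h$, the offset $\xi$ from the kink approximately follows $\xi\mapsto\xi-a_i(m)$, where $i$ maximizes $\langle a_i(m),\xi\rangle$.

**Definition 2.4.** *A chatter law at $m\in\mathcal M$ is a compactly supported probability law $\pi$ of a pair $(\xi,i)\in K_m\times I$ such that $i\in\arg\max_j\langle a_j(m),\xi\rangle$ almost surely, and $\xi-a_i(m)$ has the same law as $\xi$. Define $D(m,\pi)\in T_m\mathcal M$ by*
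$$\langle D(m,\pi),v\rangle=\mathbb E_\pi\langle\partial_va_i(m),\xi\rangle,\qquad v\in T_m\mathcal M.\tag{3}$$

We call $-D$ the *drift*. Comparing the first two moments of $\xi$ and $\xi-a_i$ gives
$$\mathbb E\,a_i=0,\qquad \mathbb E\langle a_i,\xi\rangle=\tfrac12\mathbb E\|a_i\|^2.\tag{4}$$

Consider a sequence of runs of (2) with
$$\gamma\to\infty,\qquad h\to0,\qquad \frac{\alpha\gamma^2}{1+\alpha\gamma^2}\to\sigma\in[0,1],\qquad z_0\to(\bar x,y^*(\bar x)).\tag{5}$$
Let each step last time $\tau=\alpha+h^2$. Fix any $R>\|\bar x\|$, and freeze a run once $\|x_k\|\ge R$. A *limit path* is a locally uniform limit of $t\mapsto z_{\lfloor t/\tau\rfloor}$ along a subsequence of runs. We consider it only until it reaches $\|x\|=R$.

## 3 THE DRIFT LAW FOR SABO

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Every sequence of runs satisfying (5) has a limit path. Every limit path $m(t)$ is Lipschitz, lies in $\mathcal M$, and satisfies, for almost every $t$,*
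$$\dot m=-(1-\sigma)\,P_m\phi(t)-\sigma\,D(m,\pi_t).\tag{6}$$
*Here $P_m$ is the orthogonal projection onto $T_m\mathcal M$, $\phi(t)\in\partial F(m(t))$, and $\pi_t$ is a chatter law at $m(t)$.*

The proof is in Appendix C.1. It uses only (1) and Assumption 2.2, so it describes constant-step subgradient descent on any function with such a kink. It needs neither noise nor generic initialization. For $\sigma=0$ the limit is the subgradient flow of the bilevel problem. For $\sigma=1$ the outer objective has no influence.

Now suppose that there are two contact points. Then $a_1=a\,n$ and $a_0=-b\,n$ for a unit vector field $n$ and positive functions $a,b$ on $\mathcal M$. Set
$$\ell=a+b,\qquad H=\frac{ab}{a+b},\qquad\omega=\frac b{a+b}.$$
Let $N(\omega)$ be the denominator of $\omega$ in lowest terms, with $N(\omega)=\infty$ for irrational $\omega$.

**Theorem 3.2 (Harmonic Mean Law).** *In case II of Lemma 2.3 with $r=1$, every chatter law satisfies*
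$$D=\frac\ell2\,\nabla_{\mathcal M}H-e\,\ell\,\nabla_{\mathcal M}\omega\qquad\text{for some }|e|\le\frac{\ell}{2N(\omega)}.\tag{7}$$
*Along any limit path, the last term is orthogonal to $\dot m$ for almost every $t$. In particular, if $\sigma=1$, then*
$$\frac{d}{dt}H(m)=-\frac2\ell\|\dot m\|^2\qquad\text{almost everywhere.}\tag{8}$$

The proof is in Appendix C.2. Three features of (7) deserve comment.

First, the drift has a Lyapunov function but in general no potential. Indeed, $d(\ell\,dH)=\frac{a-b}{a+b}\,da\wedge db$. Arbitrary smooth slopes with $(a+b)-\pi|a-b|$ bounded below by a positive constant are realized, for $\eta=1$, by
$$g(x,y)=\tfrac{a(x)+b(x)}4\,y^2-\tfrac{a(x)-b(x)}{2\pi}\sin\pi y .$$

Second, the rule from smooth optimization fails. Averaging the implicit regularizer $\frac14\|\nabla p\|^2$ of Barrett & Dherin (2021) over the chatter gives $ab/4$. Its gradient can point the wrong way: near $a=2$, $b=3$, $a'=1$, $b'=-2$, we have $(ab)'<0<H'$.

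Third, the dependence on the denominator of $\omega$ is real, and its constant is optimal.

**Proposition 3.3 (Resonance).** *Under Assumption 2.1, let $d_1=d_2=1$ and $y^*\equiv0$, and let $f$ be constant. Suppose that $\omega(x_*)=j/N$ in lowest terms and that $|H'|<\ell|\omega'|/N$ at $x_*$. Then, for all small $h$, iteration (2) has an orbit of period $N$, and these orbits tend to $(x_*,0)$ as $h\to0$.*

The hypothesis says exactly that (7) vanishes for some $|e|<\ell/(2N)$, with $\omega'\ne0$. The proof is in Appendix C.3. We do not claim that these orbits attract others.

For symmetric kinks the resonance term vanishes and a potential exists.

**Corollary 3.4 (Hidden Objective).** *Under Assumption 2.1, suppose that $g(x,\cdot)$ is quadratic, with simple top eigenvalue $\lambda_1(x)$ and unit eigenvector $v_1(x)$. Then $D=\nabla_{\mathcal M}W$ for every chatter law, where*
$$W=\frac{\eta^2}4\Big(\lambda_1^2+\|\nabla^2_{xy}g\,v_1\|^2\Big).$$
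*For $g=\frac12s(x)\|y-\kappa x\|^2$, the same holds with $W=\frac{\eta^2}4(1+\kappa^2)s^2$. In both cases, if $\alpha\gamma^2\to\theta<\infty$, limit paths follow the subgradient flow of $F+\theta W$ on $\mathcal M$, up to a constant rescaling of time.*

The proof is in Appendix C.4. The inner radius thus penalizes the coupling between the levels along with the inner curvature. It can increase the curvature if that reduces the coupling enough.

## 4 THREE CONTACT POINTS

By (8), the drift from two contact points cannot by itself produce a cycle. One more contact point removes every such restriction.

**Theorem 4.1 (Universality).** *Fix $\eta>0$ and $d_1\ge1$, and let $d_2=2d_1+1$. There is a smooth strongly convex function $g_0$ on $\mathbb R^{d_2}$ with the following property. For every smooth vector field $X$ on $\mathbb R^{d_1}$ that is bounded together with its first two derivatives, there is an inner loss $g$ such that:*

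I. *$g$ satisfies Assumptions 2.1 and 2.2 with three contact points, $\nabla g$ is globally Lipschitz, and $y^*\equiv0$;*

II. *each $g(x,\cdot)$ is $g_0$ composed with a rotation;*

III. *every chatter law at $(x,0)$ has drift $-D=(X(x),0)$.*

*In particular, for any $f$ and any runs satisfying (5) with $\sigma=1$, the outer iterates converge to the solution of $\dot x=X(x)$, $x(0)=\bar x$, uniformly on bounded time intervals.*

The proof is in Appendix D.2. With three slopes, the chatter circulates in a plane and sweeps out signed area at a fixed rate. If the triangle of slopes twists as $x$ varies, the circulation pushes $x$ forward like a screw. We choose a triangle for which the rate is the same for all initial conditions, and we prescribe the twist.

**Corollary 4.2 (Divergence).** *Fix $\eta>0$. There is an inner loss on $\mathbb R\times\mathbb R^2$, satisfying item I above, with the following property. For every $L>0$ there are $C_0,h_0>0$ such that, if $f$ is $L$-Lipschitz, $\|y_0\|\le h_0$, and*
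$$C_0\gamma^{-2}\le\alpha\le h_0\gamma^{-1},$$
*then the iterates of (2) satisfy $x_k\to+\infty$.*

The proof is in Appendix D.3. For $f=\sqrt{1+x^2}$, the origin is the unique minimizer of both the bilevel problem and the penalized objective, yet $f(z_k)\to\infty$. Without perturbation, the penalty method admits steps of order $\gamma^{-1}$ (Shen & Chen, 2023). With a fixed inner radius, following the bilevel flow on every instance requires $\alpha=o(\gamma^{-2})$, and Theorem 3.1 shows that this suffices.

## 5 COMPARISON WITH THE SYNTHETIC EXPERIMENTS

Section 5.1 of the source paper takes $f=V(x)+\lambda\|d-q\|^2$ and $g=\frac12s(x)\|d\|^2$, where $d=y-\kappa x$. With $\rho=0$,
$$F+\gamma p=V(x)+\lambda(\|d-q\|+\eta)^2+\gamma s(x)\big(\eta\|d\|+\tfrac12\|d\|^2\big).$$
This is convex in $d$, and it is minimized at $d=0$ whenever $\gamma\eta s\ge2\lambda(\|q\|+\eta)$. The reported values are $\gamma=1.2$, $\lambda=0.1$ and $\|q\|=1$, and $s$ falls from $11.3$ to $2.0$ between the two wells. The condition therefore holds there for all $\eta\ge0.1$, and minimizing over $y$ leaves $V$ plus a constant. The nonzero offset quoted in Appendix L of that paper is the minimizer for $\eta=0$.

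Corollary 3.4 gives instead the landscape
$$V(x)+\tfrac14\,\alpha\gamma^2\eta^2(1+\kappa^2)\,s(x)^2.$$
Its second term vanishes with the step size. In this limit the radius needed for an escape scales as $1/(\gamma\sqrt\alpha)$.

As an informal check, we evaluated this landscape by hand along the line joining the wells, with the reported $\alpha=0.015$ and $\kappa=0.25$. The sharp well disappears at $\eta\approx1.95$ in the source's instance (c) and at $\eta\approx0.98$ in its instance (d). The reported radii from which every run succeeds are $1.8$ and $0.9$. We ran no new experiments.

# APPENDIX

## A NOTATION AND RELATED WORK

### A.1 Notation

Smooth means $C^\infty$. We write $\partial F$ for the Clarke subdifferential and $\nabla_{\mathcal M}$ for the gradient in the induced metric. The nearest-point projections onto $\Sigma$ and $\mathcal M$ are $\Pi_\Sigma$ and $\Pi_{\mathcal M}$. In the plane, superscripts denote coordinates and $u\wedge v=u^1v^2-u^2v^1$.

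### A.2 Related Work

**Implicit Regularization.** Barrett & Dherin (2021) compute the step-size correction for smooth losses, and Kim & Jang (2026) study it in a smooth bilevel inner loop. Bartlett et al. (2023) and Wen et al. (2023) treat one-step sharpness-aware minimization. The closest result is that of Arora et al. (2022), who show that gradient descent on $\sqrt L$ drifts down the top Hessian eigenvalue of $L$. That kink is symmetric to leading order, and their flow has the same form as Corollary 3.4. Theorems 3.2 and 4.1 concern asymmetric kinks, where this form fails.

**Non-Gradient Motion.** Li et al. (2022) construct a noise covariance that makes stochastic gradient descent rotate along a manifold of minimizers. That example is the nearest precedent for Theorem 4.1, which uses no noise and realizes arbitrary flows. Daniilidis & Drusvyatskiy (2020) obtain cycling from pathological Lipschitz functions. Our penalty is locally a maximum of three smooth functions.

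**Subgradient Dynamics.** Davis et al. (2021) and Bianchi et al. (2024) show that the projections of the iterates onto an active manifold perform inexact Riemannian gradient descent. Lemma B.1 follows their approach, and we then identify the leading error. Averaging with invariant measures follows Artstein & Vigodner (1996). Bolte et al. (2024) use occupation measures to show that subgradient oscillations cancel at first order. The map $\xi\mapsto\xi-a_i$ is of the error-diffusion type studied by Adler et al. (2005). Prescribing a one-form through a moving frame is an elementary case of Narasimhan & Ramanan (1961).

## B ADDITIONAL PRELIMINARIES

### B.1 Proof of Lemma 2.3

*Proof.* **Case I.** Here $y^*=\kappa x$ and $g^*=s\eta^2/2$. Take $I=\{\|\nu\|=\eta\}$, $p_\nu(z)=g(x,y+\nu)-g^*(x)$ and $\Sigma=\mathcal M$. The slopes $a_\nu=s(x)(-\kappa\nu,\nu)$ form a sphere centered at $0$ in the normal space of $\mathcal M$.

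**Case II.** Work near a point of $\mathcal M$. By nondegeneracy, the contact points continue to smooth local maximizers $\nu_i(z)$. By compactness, every global maximizer is one of them. Put $G_i(z)=g(x,y+\nu_i(z))$. Then $G=\max_iG_i$ and $\nabla G_i(z)=\nabla g(x,y+\nu_i(z))$. Also $\nabla^2_{yy}G_i\succeq\mu\,\mathrm{Id}$, because $g(x,\cdot+\nu_i(z))$ touches $G_i(x,\cdot)$ from below at $y$.

At the base point, $\nabla_yG_i$ is a nonnegative multiple of $\nu_i$. The multiple is positive, since a maximizer over the ball cannot minimize $g(x,\cdot)$. Hence these gradients also form an $r$-simplex with $0$ in its relative interior. It follows that the system
$$G_0=\dots=G_r,\qquad\sum_i\lambda_i\nabla_yG_i=0,\qquad\sum_i\lambda_i=1$$
has a solution there with all $\lambda_i>0$, and its Jacobian in $(y,\lambda)$ is invertible. The solution continues smoothly in $x$, and by convexity its $y$-component is $y^*(x)$. So $y^*$ and $g^*$ are smooth.

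Take $p_i=G_i-g^*$ and $\Sigma=\{G_0=\dots=G_r\}$. The differences $a_i-a_j$ span $K_m$. The vector $\sum_i\lambda_ia_i$ is normal to the graph $\mathcal M$ and has zero $y$-component, so it is zero. This proves item III. The labels $i$ can be chosen globally because $\mathbb R^{d_1}$ is simply connected. □

### B.2 Confinement Near the Kink

Put $\varepsilon=h+1/\gamma$, so that $\tau=h\varepsilon$. Let $i_k$ be the index used at step $k$, and define
$$\hat z_k=\Pi_\Sigma(z_k),\qquad u_k=z_k-\hat z_k,\qquad m_k=\Pi_{\mathcal M}(\hat z_k),\qquad\delta_k=\|\hat z_k-m_k\|,\qquad\xi_k=u_k/h.$$
Constants depend only on $g$, $\eta$, $R$ and a bound on $\|\phi_k\|$. All statements refer to steps before the run is frozen.

**Lemma B.1.** *Let $\varepsilon$ and $r_0=\operatorname{dist}(z_0,\mathcal M)$ be sufficiently small. There is $k_0=O(h^{-1}\log(1/\varepsilon))$ such that $\|z_k-z_0\|=O(r_0+\varepsilon\log(1/\varepsilon))$ for $k\le k_0$. For $k\ge k_0$, we have $\xi_k=O(1)$, $\delta_k=O(\varepsilon)$, and*
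$$\langle a_{i_k}(m_k),\xi_k\rangle\ge\max_j\langle a_j(m_k),\xi_k\rangle-O(\varepsilon),\tag{9}$$
$$\xi_{k+1}=\xi_k-a_{i_k}(m_k)+O(\varepsilon),\tag{10}$$
$$m_{k+1}-m_k=-\alpha P_{m_k}\phi_k-h^2P_{m_k}\nabla^2p_{i_k}(m_k)\xi_k+O(\varepsilon\tau).\tag{11}$$

*Proof.* Work in a thin tube around $\mathcal M\cap\{\|x\|\le R+1\}$, on which both projections are smooth. We drop the index $k$ and mark the next step by a prime.

**The smooth part.** Let $\tilde p=p\circ\Pi_\Sigma$ and $w=\nabla\tilde p(\hat z)$. By Assumption 2.2–II,
$$\nabla p_i(\hat z)=w+a_i(\hat z),$$
where $w$ is tangent to $\Sigma$ and $a_i(\hat z)$ is normal to it. This extends $a_i$ smoothly from $\mathcal M$ to $\Sigma$.

Both $\tilde p$ and $\nabla\tilde p$ vanish on $\mathcal M$. The symmetric matrix $\nabla^2\tilde p(m)$ therefore annihilates $T_m\mathcal M$. Taylor expansion at $m$, together with (1), gives
$$w=O(\delta),\qquad P_mw=O(\delta^2),\qquad\langle w,\hat z-m\rangle=2p(\hat z)+O(\delta^3)\ge\tfrac\mu2\delta^2.\tag{12}$$

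**One step.** Write $z'=\hat z+\tilde u-\Delta$, where
$$\tilde u=u-ha_i(\hat z),\qquad\Delta=hw+h\nabla^2p_i(\hat z)u+\alpha\phi+O(h\|u\|^2).\tag{13}$$
Then $\|\Delta\|\le Ch(\delta+\|u\|+\varepsilon)$. Since $\tilde u$ is normal to $\Sigma$ at $\hat z$, we have $\Pi_\Sigma(\hat z+\tilde u)=\hat z$. The derivative of $\Pi_\Sigma$ at $\hat z$ is the orthogonal projection $P^\Sigma$ onto $T_{\hat z}\Sigma$. Hence
$$\hat z'=\hat z-P^\Sigma\Delta+O\big((\|u\|+h)\|\Delta\|\big),\qquad u'=\tilde u+O(\|\Delta\|).\tag{14}$$

**Contraction.** We have $p_j(z)=p(\hat z)+\langle a_j(\hat z),u\rangle+O(\|u\|^2)$ uniformly in $j$. Since $i$ is active, Assumption 2.2–III and continuity give
$$\langle a_i(\hat z),u\rangle\ge\max_j\langle a_j(\hat z),u\rangle-C\|u\|^2\ge c\|u\|.\tag{15}$$
So $\|\tilde u\|^2\le\|u\|^2-2ch\|u\|+Ch^2$. The ratio $\|\Delta\|/h$ is as small as we wish if the tube is thin and $\varepsilon$ is small. With new constants, we obtain
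$$\|u'\|\le\max\{\|u\|-ch,\ Ch\}.\tag{16}$$
From $\delta'\le\|\hat z'-m\|$ and (12)–(14),
$$\delta'\le(1-ch)\delta+Ch(\|u\|+\varepsilon).$$

Together these give $\|u_k\|+\delta_k\le C(e^{-chk}r_0+\varepsilon)$, again with new constants. By induction, the iterates stay in the tube. Moreover, (16) gives $\|u_k\|\le Ch$ after $O(1/h)$ steps. This proves the bounds on $\xi_k$ and $\delta_k$ for a suitable $k_0$. Summing $\|\hat z'-\hat z\|\le C\|\Delta\|$ over $k<k_0$ bounds the initial displacement.

**Expansion.** Let $k\ge k_0$, so that $\Delta=O(\tau)$. Dividing (15) and the second part of (14) by $h$ gives (9) and (10). The derivative of $\Pi_{\mathcal M}$ is $P_m+O(\varepsilon)$ on the segment from $\hat z$ to $\hat z'$. Also $P_mP^\Sigma=P_m+O(\varepsilon)$, because $\mathcal M\subset\Sigma$. Thus $m'-m=-P_m\Delta+O(\varepsilon\tau)$. Substitute (13) and use $hP_mw=O(h\varepsilon^2)$ to get (11). □

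## C PROOFS OMITTED FROM SECTION 3

### C.1 Proof of Theorem 3.1

*Proof.* By Lemma B.1, the first $k_0$ steps take time $o(1)$ and move the iterate by $o(1)$. Afterward, $m_{k+1}-m_k=O(\tau)$ and $z_k-m_k=O(\varepsilon)$. The Arzelà–Ascoli theorem gives a limit path, and every limit path is Lipschitz and lies in $\mathcal M$.

Fix a limit path and a time $T$ before it reaches $\|x\|=R$. Place mass $\tau$ at each point $(k\tau,\xi_k,i_k,\phi_k)$ with $k_0\le k\le T/\tau$. These measures are supported in a common compact set. A subsequence converges weakly to a measure $dt\otimes\pi_t$.

For almost every $t$, the following hold $\pi_t$-almost surely:

- $\xi\in K_{m(t)}$, because $\xi_k$ is normal to $\Sigma$ at $\hat z_k$.
- $i\in\arg\max_j\langle a_j(m(t)),\xi\rangle$, by (9).
- $\phi\in\partial F(m(t))$, because $\partial F$ has a closed graph.

Take $\chi\in C^1_c(0,T)$ and a Lipschitz function $\psi$. Summation by parts gives
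$$\tau\sum_k\chi(k\tau)\big[\psi(\xi_{k+1})-\psi(\xi_k)\big]=O(\tau).$$
Using (10) and passing to the limit, we obtain
$$\int_0^T\chi(t)\,\mathbb E_{\pi_t}\big[\psi(\xi-a_i(m(t)))-\psi(\xi)\big]\,dt=0.$$
Let $\psi$ range over a countable dense family. Then the $(\xi,i)$-marginal of $\pi_t$ is a chatter law for almost every $t$.

Finally, sum (11), using $h^2/\tau\to\sigma$ and $\alpha/\tau\to1-\sigma$. This gives
$$m(t)-m(0)=-\int_0^t\mathbb E_{\pi_{t'}}\big[(1-\sigma)P_m\phi+\sigma P_m\nabla^2p_i(m)\xi\big]\,dt'.$$
The mean of $\phi$ lies in the convex set $\partial F(m)$. For $v\in T_m\mathcal M$ we have $\nabla^2p_i(m)v=\partial_va_i(m)$, so the mean of $P_m\nabla^2p_i(m)\xi$ is $D$. □

The same proof applies with $\partial F$ replaced by any locally bounded, convex-valued map with a closed graph.

### C.2 Proof of Theorem 3.2

*Proof.* Write $\xi=\zeta n$. A step sends $\zeta\ge0$ to $\zeta-a$ when $i=1$, and $\zeta\le0$ to $\zeta+b$ when $i=0$. Since $\langle\partial_vn,n\rangle=0$, definition (3) becomes
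$$D=\mathbb E[\zeta_+]\,\nabla_{\mathcal M}a+\mathbb E[\zeta_-]\,\nabla_{\mathcal M}b,\qquad\zeta_\pm=\max\{\pm\zeta,0\}.$$
By (4), $\mathbb P(i=1)=\omega$ and
$$a\,\mathbb E\zeta_++b\,\mathbb E\zeta_-=ab/2.\tag{17}$$

A step never increases the distance from $\zeta$ to $[-a,b]$, and it strictly decreases that distance when it is positive. By stationarity, $U=(\zeta+a)/\ell$ lies in $[0,1]$ almost surely.

Modulo $1$, the law of $U$ is invariant under adding $\omega$. If $\omega$ is irrational, it is uniform and $\mathbb EU=\frac12$. If $\omega$ has denominator $N$, the law is invariant under adding $1/N$. The fractional parts of $U$ and $1-U$ then both have mean at least $(N-1)/(2N)$, so $|\mathbb EU-\frac12|\le1/(2N)$. In either case,
$$\mathbb E\zeta_+-\mathbb E\zeta_-=\frac{b-a}2+e,\qquad|e|\le\frac\ell{2N(\omega)}.$$
Solving this together with (17) gives
$$\mathbb E\zeta_+=\frac{b^2}{2\ell}+\frac{be}\ell,\qquad\mathbb E\zeta_-=\frac{a^2}{2\ell}-\frac{ae}\ell.$$
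Now (7) follows from $dH=(b^2da+a^2db)/\ell^2$ and $d\omega=(a\,db-b\,da)/\ell^2$.

The Lipschitz function $\omega(m(t))$ has derivative zero almost everywhere on each of its level sets. There are countably many rational levels. So for almost every $t$, either $e=0$ or $\langle\nabla_{\mathcal M}\omega,\dot m\rangle=0$. Taking the inner product of (6) with $\dot m$ gives (8). □

### C.3 Proof of Proposition 3.3

*Proof.* Orient $y$ so that $n=(0,1)$, and put $y=h\zeta$. Since $p_i(x,0)=0$, the functions $\partial_yp_i(x,h\zeta)$ and $h^{-1}\partial_xp_i(x,h\zeta)$ extend smoothly to $h=0$. Their values there are $(a,a'\zeta)$ for $i=1$ and $(-b,-b'\zeta)$ for $i=0$.

Evaluate $a,b,\ell$ at $x_*$, and let $|e|<\ell/(2N)$. The points
$$-a+\ell(k+\tfrac12)/N+e,\qquad0\le k<N,$$
form a cycle of the chatter map. None is zero, exactly $j$ are positive, and their mean is $(b-a)/2+e$.

Start (2) from $x$ and the lowest of these points, and apply the cycle's sequence of indices for $N$ steps. Let $\Psi_1$ be the total change of $\zeta$, and let $\Psi_2$ be the total change of $x$ divided by $h^2$. Both are smooth in $(x,e,h)$. Direct summation and the computation in Appendix C.2 give
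$$\Psi_1(x,e,0)=N\ell(x)\big(\omega(x)-j/N\big),\qquad\Psi_2(x_*,e,0)=-N\ell\,\big(H'/2-e\omega'\big).$$
Both vanish at $x=x_*$, $e=H'/(2\omega')$, and this $e$ is admissible by hypothesis. The Jacobian determinant in $(x,e)$ is $(N\ell\omega')^2\ne0$. The implicit function theorem gives a zero of $(\Psi_1,\Psi_2)$ for all small $h$. The signs of $\zeta$ along the orbit persist, so the prescribed indices are the active ones. □

### C.4 Proof of Corollary 3.4

*Proof.* In the first case, symmetry shows that $y^*(x)$ is the ordinary minimizer of $g(x,\cdot)$. The contact points are $\pm\eta v_1$. The slopes have $y$-components $\pm\eta\lambda_1v_1$ and are normal to $\mathcal M$. They therefore equal
$$\pm\eta\lambda_1\big(-(\partial_xy^*)^\top v_1,\ v_1\big)=\pm\eta\big(\nabla^2_{xy}g\,v_1,\ \lambda_1v_1\big).$$
Hence $a=b$ and $\omega\equiv\frac12$, and (7) gives $D=\nabla_{\mathcal M}(a^2/4)$.

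In the second case, $a_\nu=s(x)(-\kappa\nu,\nu)$, so $\partial_va_\nu=(\partial_v\log s)\,a_\nu$. By (3) and (4),
$$D=\tfrac12\eta^2(1+\kappa^2)s^2\,\nabla_{\mathcal M}\log s=\nabla_{\mathcal M}W.$$
The last claim follows from (6), since $\sigma/(1-\sigma)=\theta$. □

## D PROOFS OMITTED FROM SECTION 4

### D.1 A Kink with a Fixed Rate of Circulation

Fix $\frac14<\omega_2<\omega_1<\frac13$ with $1,\omega_1,\omega_2$ linearly independent over $\mathbb Q$. Put $\boldsymbol\omega=(\omega_1,\omega_2)$ and
$$\mathsf e_0=(0,0),\qquad\mathsf e_1=(1,0),\qquad\mathsf e_2=(0,1),\qquad\hat a_i=\mathsf e_i-\boldsymbol\omega.$$
The triangle with vertices $\hat a_i$ contains $0$ in its interior. A chatter step is $\xi\mapsto\xi+\boldsymbol\omega-\mathsf e_i$, where $i$ selects the largest of $0,\xi^1,\xi^2$.

**Lemma D.1.** *Every chatter law for these slopes satisfies*
$$\mathbb E[\hat a_i\wedge\xi]=J:=\omega_2(\omega_1-\omega_2)(1-2\omega_1-\omega_2)>0.$$

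*Proof.* Modulo $\mathbb Z^2$, the law of $\xi$ is invariant under adding $\boldsymbol\omega$, so it is uniform. Ties therefore have probability zero. The step is a measure-preserving map and generates a stationary sequence $(\xi_k)$. We must compute $\mathbb E[\xi_0\wedge\xi_1]$, which equals $\mathbb E[\hat a_i\wedge\xi]$.

**Reduction to a queue.** Write $\xi_k=\bar\xi_k+Q_k$, with $Q_k\in\mathbb Z^2$ and
$$\bar\xi_k\in(\omega_1-1,\omega_1]\times(\omega_2-1,\omega_2].$$
Set $A_k^j=1$ if $\bar\xi^j_k>0$, and $A_k^j=0$ otherwise. Then
$$\bar\xi_{k+1}=\bar\xi_k+\boldsymbol\omega-A_k,\qquad Q_{k+1}=Q_k+A_k-\mathsf e_{i_k},$$
and $\xi_k^j>0$ exactly when $Q_k^j+A_k^j\ge1$. We view $A_k$ as arrivals in two queues that share one server. Queue $j$ receives $\omega_jk+O(1)$ arrivals in $k$ steps. It never receives two in a row, since $2\omega_j<1$.

A negative $Q^j_k$ is not served, so it rises to $0$ and never becomes negative again. From then on, the total $S_k=Q^1_k+Q^2_k$ satisfies
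$$S_{k+1}=\max\{S_k+A_k^1+A_k^2-1,\ 0\}.$$
It reaches $0$ because $\omega_1+\omega_2<1$.

Call step $k$ a *collision* if $A_k=(1,1)$. A collision is followed by a step with no arrival. Thus, for all large $k$:

- If $k$ is not a collision, then $Q_{k+1}=0$.
- If $k$ is a collision, then $Q_k=Q_{k+2}=0$. Moreover, $Q_{k+1}=\mathsf e_2$ if $\bar\xi_k^1>\bar\xi_k^2$, and $Q_{k+1}=\mathsf e_1$ otherwise.

By stationarity, this description holds almost surely at every $k$.

**The area.** The two coordinates of $(\bar\xi_k)$ are independent stationary sequences, so $\mathbb E[\bar\xi_0\wedge\bar\xi_1]=0$. Also $Q_0\wedge Q_1=0$, since one of the two vectors is zero. By stationarity,
$$\mathbb E[\xi_0\wedge\xi_1]=\mathbb E[Q_0\wedge\bar\xi_1+\bar\xi_0\wedge Q_1]=\mathbb E\big[Q_1\wedge(\bar\xi_2-\bar\xi_0)\big].$$
Step $0$ is a collision when $\bar\xi_0\in(0,\omega_1]\times(0,\omega_2]$, and then $\bar\xi_2-\bar\xi_0=2\boldsymbol\omega-(1,1)$. The part of this rectangle above the diagonal has area $\omega_2^2/2$. The expectation is therefore
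$$\big(\omega_1\omega_2-\tfrac12\omega_2^2\big)(1-2\omega_1)-\tfrac12\omega_2^2(1-2\omega_2)=J.\qquad\square$$

### D.2 Proof of Theorem 4.1

*Proof.* We first take $\eta=1$.

**The fixed loss.** Since $\|\boldsymbol\omega\|^2<\frac29<\omega_2$, the vectors $\hat a_i$ have pairwise negative inner products. Each has norm greater than $\frac13$. Put $\hat\nu_i=\hat a_i/\|\hat a_i\|$.

Choose smooth convex functions $\varphi_i$ that vanish on $(-\infty,\frac34]$, have $\varphi_i''$ compactly supported in $(\frac34,1)$, and satisfy
$$\varphi_i(1)=\tfrac1{100},\qquad\varphi_i'(1)=\|\hat a_i\|-\tfrac14>\tfrac1{12}.$$
They exist because the prescribed ratio $\varphi_i(1)/\varphi_i'(1)$ lies in $(0,\frac14)$. On $\mathbb R^2$, let $\Gamma=\sum_i\varphi_i(\langle\hat\nu_i,\cdot\rangle)$.

Let $\operatorname{smax}(u,v)=\frac12(u+v+\chi(u-v))$, where $\chi$ is smooth and convex, with $\chi(t)=|t|$ for $|t|\ge1$. This function is convex and nondecreasing in each argument. For a smooth $d_2\times2$ matrix $E(x)$ with orthonormal columns $E_1,E_2$, define
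$$g(x,y)=\tfrac18\|y\|^2+\operatorname{smax}\big(\Gamma(E(x)^\top y),\ \|y\|^2-5\big).\tag{18}$$
Each $g(x,\cdot)$ is $\frac14$-strongly convex and is a rotated copy of one function $g_0$, which does not depend on $E$. For large $\|y\|$, (18) is a fixed quadratic. Hence $\nabla g$ is globally Lipschitz if $E$ has bounded first and second derivatives. For $\|y\|\le2$, it equals $\frac18\|y\|^2+\Gamma(E^\top y)$.

**The contact points.** For $i\ne j$ we have $\|\hat\nu_i+\hat\nu_j\|<\sqrt2<\frac32$. So at most one term of $\Gamma(E^\top y)$ is nonzero when $\|y\|\le1$. The maximum of $g(x,\cdot)$ over the unit ball is thus $\frac18+\frac1{100}$, attained exactly at the three points $E\hat\nu_i$.

Near each of these points, the restriction of $g(x,\cdot)$ to the sphere is a constant plus a positive multiple of $\langle E\hat\nu_i,y\rangle$. The maxima are therefore nondegenerate. The $y$-gradients there are $E\hat a_i$, and their convex hull contains $0$. Hence $y^*\equiv0$, and Lemma 2.3–II applies with $r=2$. The slopes are normal to $\mathcal M=\mathbb R^{d_1}\times\{0\}$, so $a_i=(0,E(x)\hat a_i)$.

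**The drift.** A chatter law has $\xi=(0,E\hat\xi)$, where $(\hat\xi,i)$ follows a chatter law for the slopes $\hat a_i$. The matrix $(\partial_jE)^\top E$ is skew-symmetric. By (3) and Lemma D.1, the $j$th component of $D$ is
$$D_j=\mathbb E\langle\partial_jE\,\hat a_i,E\hat\xi\rangle=\langle\partial_jE_1,E_2\rangle\,\mathbb E[\hat a_i\wedge\hat\xi]=J\,\langle\partial_jE_1,E_2\rangle.\tag{19}$$

**The frame.** Split $\mathbb R^{2d_1+1}$ into $d_1$ coordinate planes and a remaining unit vector $t_0$. In the $j$th plane, put
$$n_j=(\cos\Lambda x_j,\ \sin\Lambda x_j),\qquad t_j=(-\sin\Lambda x_j,\ \cos\Lambda x_j).$$
Let $c(x)=-\sqrt{d_1}\,X(x)/(J\Lambda)$, with $\Lambda$ so large that $\|c\|\le\frac12$ everywhere. Set
$$E_1=\frac1{\sqrt{d_1}}\sum_jn_j,\qquad E_2=\sum_jc_jt_j+\sqrt{1-\|c\|^2}\;t_0.$$
These vectors are orthonormal and have bounded first and second derivatives. They satisfy $\langle\partial_jE_1,E_2\rangle=\Lambda c_j/\sqrt{d_1}=-X_j/J$. By (19), $-D=(X,0)$.

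For general $\eta$, replace $g$ by $\eta^2g(x,y/\eta)$. This multiplies the slopes and $\xi$ by $\eta$, and the drift by $\eta^2$. So we apply the construction to $X/\eta^2$.

When $\sigma=1$, Theorem 3.1 shows that every limit path solves $\dot x=X(x)$, $x(0)=\bar x$. The solution is unique and global, and $R$ is arbitrary. Hence the whole sequence of runs converges on every bounded time interval. □

### D.3 Proof of Corollary 4.2

*Proof.* Use (18), rescaled to radius $\eta$, with $d_2=2$ and
$$E_1=(\cos x,-\sin x),\qquad E_2=(\sin x,\cos x).$$
By (19), the drift is the constant $J\eta^2$. Set $C_0=2L/(J\eta^2)$. We prove the claim for arbitrary vectors $\phi_k$ of norm at most $L$.

The step-size conditions imply $\varepsilon\le h_0(1+1/C_0)$. The isometries $(x,y)\mapsto(x+t,E(t)y)$ preserve $g$ and the class of admissible runs. So Lemma B.1 holds without freezing, with uniform constants. If $h_0$ is small, then $\|y_k\|=O(\varepsilon)$ and $m_{k+1}-m_k=O(\tau)$ for all $k\ge k_0$.

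Apply Theorem 3.1 with $\partial F$ replaced by the ball of radius $L$. Any limit of admissible parameters has $\sigma\ge C_0(1-\sigma)$. Every limit path therefore satisfies
$$\dot x\ge\sigma J\eta^2-(1-\sigma)L\ge\frac{\sigma J\eta^2}2\ge c_0:=\frac{C_0J\eta^2}{2(1+C_0)}.$$

We claim that, for $h_0$ small enough, every block of $\lfloor1/\tau\rfloor$ steps after $k_0$ increases $x$ by at least $c_0/2$. Otherwise there are offending blocks with $h\to0$. Use the isometries to start each at $x=0$, and pass to a subsequence satisfying (5). The resulting limit path has $x(1)\le c_0/2$, contradicting $\dot x\ge c_0$.

Within a block, $x$ changes by $O(1)$. Hence $x_k\to+\infty$. □
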